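# Dropout Training of Deep Neural Networks is Distributionally Robust Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that dropout training of a wide neural network of any depth exactly solves a zero-sum game in which nature multiplies each hidden unit by independent, bounded, mean-one noise of its choice. This was known for Generalized Linear Models and for the last hidden layer of a network, where the loss is convex in the noise. In earlier layers convexity fails, and dropout need not be the worst noise for given weights. We show that training restores the missing convexity. With a group-lasso penalty of almost any strength, and at every sufficiently large finite width, each minimizer of the dropout objective forms a Nash equilibrium with dropout noise. The model may be misspecified, and the activation and the loss need only be smooth. At width $N$, the exceptional strengths above any fixed positive level have measure $O(N^{-1/4})$, uniformly in the sample size and the number of covariates. We also prove the equilibrium under weight decay. Finally, we show that it extends to the input layer when covariates are redundant, and fails there for large samples with continuous covariates and noisy responses.

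*Keywords:* Deep Neural Networks, Distributionally Robust Optimization, Dropout, Least Favorable Distribution, Minimax Theorem.

## 1. Introduction

*Dropout training* fits a neural network while deleting its units at random (Srivastava et al., 2014). Deletion is one of many ways to perturb a unit, so one would like a reason to prefer it. Blanchet, Kang, Montiel Olea, Nguyen and Zhang (2020) found such a reason for Generalized Linear Models (GLMs). They let an adversarial nature multiply each covariate by an independent, mean-one variable in $[0,1/(1-\delta)]$. In this Distributionally Robust Optimization (DRO) problem, dropout with probability $\delta$ is nature's least favorable distribution, and dropout training is the statistician's minimax action.

Their proof uses convexity of the loss in the noise. For a neural network it therefore reaches only the last hidden layer. For the input layer they give a heuristic argument and leave the question open. The obstacle is real: Helmbold and Long (2016) exhibit networks whose expected loss is *lower* with dropout than with no noise at all.

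Our main result (Theorem 1) is that the minimax property holds for all hidden layers at once, at any depth. It applies to sufficiently wide networks trained with a norm penalty, for almost every value of the penalty strength $\lambda$. In particular, $\lambda$ can be arbitrarily small. The equilibrium is exact at finite width, and on the units that the network uses, dropout is nature's only best response. We do not assume that the loss is convex, that the model is well specified, that the residuals are small, or that $\delta$ is small. An example shows that "almost every" cannot be replaced by "every".

The convexity comes from optimality. The best attainable value of a penalized objective is a concave function of $\lambda$, so it has finite curvature at almost every $\lambda$. We show that this one scalar fact forces the expected loss of the trained network to be strictly convex in the multiplier of every active unit.

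There are two further contributions. Theorem 2 proves the equilibrium under weight decay. Theorem 3 addresses the input layer. The equilibrium extends to it when each covariate is close to an average of many others. It does not extend in general, for any $\delta$, even with one hidden layer.

Earlier work on dropout beyond GLMs mostly studies the regularizer it induces. Following the GLM analysis of Wager et al. (2013), Wei et al. (2020) approximate this regularizer in deep networks by the positive semidefinite part of a second-order expansion. Mianjy and Arora (2019) compute it for deep linear networks. Ziyin et al. (2022) show that the predictive variance of optimized stochastic networks vanishes with the width. Chizat et al. (2025) and Maass and Chizat (2026) derive limits of the training dynamics in large networks. These papers take the noise distribution as given. We know of no earlier minimax theorem for dropout in the inner layers of a general nonlinear network.

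Several of our tools are borrowed. Exploiting differentiability of an optimal value at almost every parameter is the monotonicity trick of Struwe (1988). That second-order optimality conditions hold for almost every perturbation of a problem is a theme of Spingarn and Rockafellar (1979) and Drusvyatskiy et al. (2016). Lemma 3 uses Maurey's sampling argument, as in Barron (1993) and Barron and Klusowski (2018). The last step, from coordinatewise convexity to dropout, is the inequality of Edmundson and Madansky (Madansky, 1959), applied as in Blanchet et al. (2020).

Section 2 describes dropout training in deep networks, and Section 3 defines the game. Section 4 states the main theorem and explains its proof. Section 5 treats weight decay and the input layer, and Section 6 concludes. The proofs are in the Appendix.

## 2. Dropout Training in Deep Neural Networks

### 2.1 Feed-Forward Networks

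Fix a depth $L\ge1$. Layer $0$ consists of the $d$ covariates, layers $1,\dots,L$ are hidden, and layer $L+1$ has $q$ outputs. Every non-output unit $j$ carries a multiplier $\xi_j$. A unit $i$ in layer $l\geq 1$ receives

$$
z_i=c_i+\sum_{j\in\text{layer }l-1}W_{ij}\,\xi_j h_j, \tag{1}
$$

where $h_j=x_j$ for a covariate and $h_j=\sigma(z_j)$ for a hidden unit. We write $\theta=(W,c)$ for the parameters, and $\Omega_\theta(x;\xi)\in\mathbb R^q$ for the vector of the $z_i$ in layer $L+1$.

Let $H$ be the set of noisy units, and set $\xi_j=1$ for $j\notin H$. Until Section 5.2, $H$ is the set of all hidden units.

Let $\Theta$ be the set of networks of depth $L$ with arbitrary finite widths. Let $\Theta_N$ consist of those with $N$ units in each hidden layer. A narrower network is viewed as an element of $\Theta_N$ by adding units with zero weights.

The data $(X,Y)$ have a reference distribution $\mathbb Q_0$, which may be empirical or a population distribution. Given a loss $\ell(y,z)\geq0$, put

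$$
F_\theta(\xi)=\mathbb E_{\mathbb Q_0}\big[\ell(Y,\Omega_\theta(X;\xi))\big],\qquad R(\theta)=F_\theta(\mathbf 1).
$$

**Assumption 1.** The activation $\sigma$ is four times continuously differentiable.

**Assumption 2.** We have $\|X\|_\infty\le1$ and $R_0:=\mathbb E_{\mathbb Q_0}[\ell(Y,0)]<\infty$. The function $\ell(y,\cdot)$ is four times continuously differentiable. For each $r$, its partial derivatives of orders one to four are bounded on $\{\|z\|_\infty\le r\}$ by a function $\Lambda_r(y)$ with $\mathbb E_{\mathbb Q_0}[\Lambda_r(Y)^2]<\infty$.

**Example 1.** The logistic, tanh, softplus, GELU and SiLU activations satisfy Assumption 1. The squared, logistic, softmax and Poisson losses satisfy the conditions in Assumption 2 when $Y$ has a second moment. So do nonconvex losses such as $\log(1+(y-z)^2)$.

### 2.2 Dropout Training

Fix $\delta\in(0,1)$ and write $b=1/(1-\delta)$. Under *dropout noise* $\mathbb Q^\star$, the multipliers $(\xi_j)_{j\in H}$ are independent, equal to $0$ with probability $\delta$, and equal to $b$ otherwise.

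Define the size of a non-output unit, and the penalty of a network, by

$$
\tau_j=\max_i|W_{ij}|,\qquad P(\theta)=\sum_j\tau_j+\sum_{l=1}^{L+1}\ \max_{i\in\text{layer }l}|c_i|. \tag{2}
$$

This is the $\ell_1/\ell_\infty$ group lasso of Turlach et al. (2005), with a group for the outgoing weights of each unit. For $\lambda>0$ and a distribution $\mathbb Q$ of $\xi$, let

$$
\mathcal L(\theta,\mathbb Q)=\mathbb E_{\mathbb Q}[F_\theta(\xi)]+\lambda P(\theta). \tag{3}
$$

A *dropout estimator* is any minimizer $\theta^\star$ of $\mathcal L(\cdot,\mathbb Q^\star)$ over $\Theta_N$. One exists because the objective is continuous and coercive.

### 2.3 Question of Interest

In a GLM, dropout is the most harmful noise for every parameter value. This is false for deep networks. Suppose that $Y=1$ and that the output depends on one multiplier through $\tanh\big(w(\xi_j-\tfrac{1+b}2)\big)$, with $w$ large. The squared loss is then close to $4$ without noise, and close to $4\delta$ under dropout.

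A minimax theorem asks for less. It only requires dropout to be the most harmful noise *at the parameters that dropout training selects*. We ask whether this is so.

## 3. Problem Setup

We use the uncertainty set of Blanchet et al. (2020), applied to the units in $H$.

**Actions and payoff.** The statistician chooses $\theta\in\Theta_N$. Nature chooses a distribution from

$$
\mathcal U=\Big\{\bigotimes_{j\in H}\mathbb Q_j:\ \mathbb Q_j([0,b])=1,\ \ \mathbb E_{\mathbb Q_j}[\xi_j]=1\Big\}.
$$

The noise is independent of the data, and its law may differ from unit to unit. The statistician pays $\mathcal L(\theta,\mathbb Q)$.

**Solution.** We say that dropout training is *distributionally robust optimal* if every dropout estimator $\theta^\star$ forms a Nash equilibrium with $\mathbb Q^\star$:

$$
\mathcal L(\theta^\star,\mathbb Q)\le\mathcal L(\theta^\star,\mathbb Q^\star)\le\mathcal L(\theta,\mathbb Q^\star)\qquad\text{for all }\mathbb Q\in\mathcal U,\ \theta\in\Theta_N. \tag{4}
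$$

The second inequality is the definition of $\theta^\star$, so the issue is the first. When (4) holds,

$$
\min_{\theta\in\Theta_N}\sup_{\mathbb Q\in\mathcal U}\mathcal L(\theta,\mathbb Q)=\min_{\theta\in\Theta_N}\mathcal L(\theta,\mathbb Q^\star)=\max_{\mathbb Q\in\mathcal U}\min_{\theta\in\Theta_N}\mathcal L(\theta,\mathbb Q).
$$

Dropout noise is then least favorable, and the minimax networks are exactly the dropout estimators.

The penalty does not involve nature. Hence (4) also gives an equilibrium of the unpenalized game in which the statistician is confined to the ball $\{P\le P(\theta^\star)\}$.

## 4. Dropout Training of Deep Networks is Minimax

### 4.1 Main Result

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) For Lebesgue-almost every $\lambda>0$ there are $N_0<\infty$ and $\mu>0$ such that dropout training is distributionally robust optimal for every $N\ge N_0$. Moreover, for these $N$, every dropout estimator $\theta^\star$, with unit sizes $\tau_j$, and every $\mathbb Q\in\mathcal U$ satisfy*

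$$
R(\theta^\star)\ \le\ \mathbb E_{\mathbb Q}[F_{\theta^\star}]\ \le\ \mathbb E_{\mathbb Q^\star}[F_{\theta^\star}]-\mu\sum_{j\in H}\tau_j^2\,\mathbb E_{\mathbb Q}[\xi_j(b-\xi_j)]. \tag{5}
$$

*(ii) For each $a>0$ there is a constant $C$ such that, for every $N\ge C$, the set of $\lambda\ge a$ at which dropout training is not distributionally robust optimal has outer measure at most $CN^{-1/4}$. The constant depends only on $a,L,q,\sigma,\delta$ and on upper bounds for the expectations in Assumption 2.*

**Proof.** See Appendix A.2. ∎

The constant in (ii) involves neither the number of covariates nor the sample size. For the logistic or softmax loss, one constant serves all data distributions.

The quantity $\mathbb E_{\mathbb Q}[\xi_j(b-\xi_j)]$ is nonnegative, and vanishes only when $\mathbb Q_j$ is dropout noise. So nature strictly loses by departing from dropout at any unit with a nonzero outgoing weight.

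Inequality (5) is also a performance guarantee. The dropout training loss bounds the loss under every multiplicative corruption in $\mathcal U$. At the other end, the usual practice of switching the noise off at prediction time gives the smallest loss in this family.

Wide networks average out noise. The proof shows that the total effect of the noise on a dropout estimator is $O(1/N)$, so equality of the values of the game in the limit $N\to\infty$ would say nothing about nature's best response. The content of the theorem is the exact ordering (5), which has no error term.

### 4.2 Why Training Produces Convexity

Multiplying unit $j$ by $\xi_j\ge0$ is the same as multiplying its outgoing weights by $\xi_j$. This changes the penalty by exactly $\tau_j(\xi_j-1)$. The payoff (3) is therefore the *noiseless* penalized objective averaged over a random network. It is at least

$$
V(\lambda)=\inf_{\theta\in\Theta}\{R(\theta)+\lambda P(\theta)\},
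$$

and a wide dropout estimator comes within $O(1/N)$ of this bound.

Since $V$ is concave, its curvature at almost every $\lambda$ is bounded by some finite $M$. It follows that a network whose penalty differs from $V'(\lambda)$ by $\varepsilon$ is suboptimal by at least $\varepsilon^2/(2M)$.

We use this fact twice. First, dropout cannot make the penalty fluctuate much, so every unit of the trained network is small. Second, we enlarge a single unit until the penalty has grown by a fixed amount $\varepsilon$. The objective must then rise by a multiple of $\varepsilon^2/M$. The rise cannot come from a positive first derivative, for then deleting the unit would have improved the network. It must come from the second derivative. Bounds on higher derivatives carry this curvature to all of $[0,b]$, whatever noise nature applies to the other units.

### 4.3 Exceptional Penalty Strengths Exist

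**Example 2.** Let $L=q=1$, $\sigma(z)=2\cos z$, $\lambda=2$, and

$$
\ell(y,z)=2-z+z^2(1-z)^2\ge0.
$$

The noiseless output is at most $2P(\theta)$ in absolute value, and $\ell(y,z)+|z|\ge2$. Hence $V(2)\geq 2$, and every payoff is at least $2$. The zero network pays $2$ against every $\mathbb Q$.

Now take the network whose only nonzero parameter is one output weight, equal to $1/(2b)$. Its output is $U=\xi_j/b$, and its payoff is $2+\mathbb E_{\mathbb Q}[U^2(1-U)^2]$. It is a dropout estimator at every width, yet every other admissible law of $\xi_j$ harms it more than dropout does.

## 5. Extensions

### 5.1 Weight Decay

Let $W^l$ and $c^l$ be the weights and biases entering layer $l$. For $\kappa>0$ define

$$
P_\kappa(\theta)=\frac12\Big[\frac1\kappa\Big(\|W^1\|_F^2+\sum_{l=1}^L\|c^l\|_2^2\Big)+\sum_{l=2}^{L}\|W^l\|_F^2+\kappa\|W^{L+1}\|_F^2+\|c^{L+1}\|_2^2\Big]. \tag{6}
$$

This is weight decay in the mean-field scaling with reference width $\kappa$. For this penalty, let $\tau_j$ be the sum of the terms of (6) that involve the incoming weights, the bias, or the outgoing weights of the hidden unit $j$.

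**Assumption 3.** The functions $\sigma$ and $\sigma'$ are bounded, and $\sigma(0)=0$.

This covers tanh, arctan and erf.

**Theorem 2.** *Let Assumptions 1–3 hold, and replace $P$ by $P_\kappa$ in (3). For almost every $\lambda>0$ there are $N_0<\infty$ and $\mu>0$ such that, whenever $\kappa\ge N_0$ and $N\ge N_0\kappa$, dropout training is distributionally robust optimal and (5) holds.*

**Proof.** See Appendix A.3. ∎

Weight decay is not linear in the scale of a unit. It is, however, linear in the number of *copies* of a unit, and this is enough.

### 5.2 The Input Layer

We return to the penalty (2), and now let $H$ contain the covariates as well as the hidden units.

The statistician can duplicate a hidden unit but cannot duplicate a covariate. The data may supply near-duplicates, however. To measure this, let

$$
\varrho=\inf_T\Big\{\max_{k,m}|T_{km}|+\max_k\big\|X_k-(TX)_k\big\|_{L^2(\mathbb Q_0)}\Big\},
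$$

where $T$ ranges over $d\times d$ matrices whose rows have $\ell_1$ norm at most one.

For example, let $X_k=Z(k/d)$ sample a signal with $\|Z(s)-Z(t)\|_{L^2}\le|s-t|^\alpha$. Averaging $m$ neighbors gives $\varrho\le1/m+(m/d)^\alpha$, so $\varrho=O(d^{-\alpha/(1+\alpha)})$.

**Theorem 3.** *Let Assumption 1 hold, and let nature perturb both the covariates and the hidden units.*

*(i) Let Assumption 2 hold and fix $a>0$. There is a constant $C$, with the same dependence as in Theorem 1(ii), such that if $\varrho+1/N\le1/C$, then dropout training is distributionally robust optimal for all $\lambda\ge a$ outside a set of measure at most $C(\varrho+1/N)^{1/4}$.*

*(ii) Let $\ell(y,z)=(y-z)^2$, and suppose $\sigma$ is not a polynomial. Let $\mathbb Q_0$ be the empirical distribution of $n$ independent draws from a law $\mathbb P$. Suppose that under $\mathbb P$ the response is bounded, $\|X\|_\infty\le1$, each covariate has no atoms, and $s^2:=\mathbb E_{\mathbb P}[\operatorname{Var}(Y\mid X)]>0$. Then almost surely, for every sufficiently large $n$, there are $\lambda_0>0$ and $N_0$ such that*

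$$
\sup_{\mathbb Q\in\mathcal U}\min_{\theta\in\Theta_N}\mathcal L(\theta,\mathbb Q)\ \ge\ \min_{\theta\in\Theta_N}\mathcal L(\theta,\mathbb Q^\star)+\tfrac12(1-\delta^d)s^2
$$

*for all $0<\lambda\le\lambda_0$ and $N\ge N_0$. In particular, dropout noise is not least favorable and is not part of any Nash equilibrium.*

**Proof.** See Appendix A.4. ∎

The reason for (ii) is that dropout reveals the surviving covariates exactly, so a flexible network can still recognize each training example. A slightly blurred version of dropout prevents this. On the same data sets, Theorem 1 shows that dropout of the hidden units is optimal in the game without input noise.

## 6. Concluding Remarks

The decision-theoretic justification of dropout extends from GLMs to all hidden layers of wide, smooth, penalized networks. In a GLM it follows from convexity of the model. In a deep network it follows from optimality of the trained weights.

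Exact global minimization is not needed for the guarantee (5). In the setting of Theorem 1(i), it holds for any network whose dropout objective is no worse than that of the zero network, is within a fixed tolerance of the minimum, and cannot be lowered by deleting one unit. The tolerance does not depend on the width; see the end of Appendix A.2. We do not address whether gradient methods reach this tolerance.

Our constants deteriorate with the depth, and we do not claim that the exponent $1/4$ is sharp. The proofs require a positive penalty and a smooth activation. The unpenalized problem and the ReLU activation remain open.

## Appendix A

Throughout, $a>0$ is fixed and $\lambda\ge a$. The letter $C$ denotes constants with the dependence stated in Theorem 1(ii). In A.3 they may also depend on $d$. We write $\partial_j$ for $\partial/\partial\xi_j$, and $\mathbb E^\star$ for $\mathbb E_{\mathbb Q^\star}$.

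### A.1 Preparatory Results

Set $B=bR_0/a+1$. Let $\mathcal S\subset[0,\infty)^2$ be any set of pairs $(R,P)$ that contains $(R_0,0)$, and put $V(\lambda)=\inf_{\mathcal S}(R+\lambda P)$. Call $\lambda$ *$M$-regular* if there is a number $p$ such that

$$
R+\lambda P-V(\lambda)\ge\frac{(P-p)^2}{2M}\qquad\text{for all }(R,P)\in\mathcal S\text{ with }P\le B. \tag{7}
$$

**Lemma 1 (Quadratic growth).** *For $M\ge M_0:=\max\{1,4B/a\}$, the set of $\lambda\ge a$ that are not $M$-regular has outer measure at most $12R_0/(aM)$. In particular, almost every $\lambda\ge a$ is $M$-regular for some $M\ge M_0$.*

**Proof.** The function $V$ is concave and nondecreasing on $(0,\infty)$, with values in $[0,R_0]$. Its right derivative $V'$ is nonincreasing and satisfies $0\le V'(s)\le R_0/s$. Let $\nu$ be the Stieltjes measure of $-V'$ on $(a/2,\infty)$. Its total mass satisfies $\|\nu\|\le2R_0/a$.

The Hardy–Littlewood maximal inequality states that

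$$
\operatorname{Leb}\Big\{\lambda:\ \sup_{r>0}\frac{\nu([\lambda-r,\lambda+r])}{2r}>t\Big\}\le\frac{3\|\nu\|}{t}.
$$

Take $t=M/2$. Outside a set of measure at most $12R_0/(aM)$, we have $\nu([\lambda-r,\lambda+r])\le Mr$ for all $r>0$.

Fix such a $\lambda\ge a$, and put $p=V'(\lambda)\in[0,B]$. For $|h|\le a/4$ we have $|V'(\lambda+h)-p|\le M|h|$. Hence every $(R,P)\in\mathcal S$ satisfies

$$
R+(\lambda+h)P\ \ge\ V(\lambda+h)\ \ge\ V(\lambda)+hp-\tfrac M2h^2.
$$

If $P\le B$, the choice $h=(p-P)/M$ has $|h|\le a/4$ and gives (7). ∎

**Lemma 2 (Derivative bounds).** *Consider a network (1) in which each hidden unit may have its own $C^4$ activation $\sigma_j$. Suppose the $\sigma_j$ and their first four derivatives are bounded on each compact interval, uniformly in $j$. Suppose that $|c_i|\le A$ and $|W_{ij}|\le A\tau_j$ for some numbers $\tau_j\ge0$. Then, at every $\xi\ge0$ with $\sum_j\tau_j\xi_j\le A$, the sum being over all non-output units,*

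$$
|\partial_{j_1}\cdots\partial_{j_k}F_\theta(\xi)|\le K\tau_{j_1}\cdots\tau_{j_k},\qquad1\le k\le4.
$$

*The constant $K\geq1$ depends only on $A,L,q$, the bounds on the activations, and the bounds in Assumption 2.*

**Proof.** Call a function $u$ of $\xi$ *controlled* if $|\partial_{j_1}\cdots\partial_{j_k}u|\le K'\tau_{j_1}\cdots\tau_{j_k}$ on the stated set for $0\le k\le4$, with a constant $K'$ of the stated kind. The covariates are controlled.

Suppose all $h_j$ in one layer are controlled. For a unit $i$ in the next layer and $k\ge1$,

$$
\partial_{j_1}\cdots\partial_{j_k}z_i=\sum_jW_{ij}\xi_j\,\partial_{j_1}\cdots\partial_{j_k}h_j+\sum_{m}W_{ij_m}\Big(\prod_{m'\ne m}\partial_{j_{m'}}\Big)h_{j_m},
$$

where the second sum runs over those $m$ for which $j_m$ lies in the layer preceding $i$. The right side is at most $(A^2+4A)K'\tau_{j_1}\cdots\tau_{j_k}$ in absolute value. Also $|z_i|\le A+A^2K'$. So $z_i$ is controlled.

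By the chain rule, a derivative of $\sigma_i(z_i)$ is a sum over partitions of $\{1,\dots,k\}$. Each term is a derivative of $\sigma_i$ at the bounded argument $z_i$, times one derivative of $z_i$ for each block. So $h_i$ is controlled.

By induction, the outputs are controlled and bounded by some $r$. The chain rule now bounds the derivatives of $\ell(Y,\Omega_\theta)$ by a constant times $\Lambda_r(Y)\tau_{j_1}\cdots\tau_{j_k}$. Dominated convergence justifies differentiation under the expectation. ∎

**Lemma 3 (Dropout costs little in wide networks).** *For the penalty (2) and noise on the hidden units,*

$$
\min_{\theta\in\Theta_N}\mathcal L(\theta,\mathbb Q^\star)\le\inf_{\theta\in\Theta}\{R(\theta)+\lambda P(\theta)\}+C/N.
$$

*If the covariates are noisy too, the same holds with $C(\varrho+1/N)$ in place of $C/N$.*

**Proof.** By comparison with the zero network, the infimum may be restricted to networks with $P(\theta)\le R_0/a$. Fix such a $\theta$, and let $S_l=\sum_{j\in\text{layer }l}\tau_j$.

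We build a random network $\hat\theta\in\Theta_N$. Independently in each hidden layer $l$, draw $N$ independent units $J_1,\dots,J_N$ with probabilities $\tau_j/S_l$. The $m$-th new unit is a copy of $J_m$. It keeps the bias of $J_m$ and, if $l=1$, its incoming weights. Its weight into a copy of $i$, or into the output $i$, is

$$
\frac{S_lW_{iJ_m}}{N\tau_{J_m}}.
$$

If $S_l=0$, sample arbitrarily and set these weights to zero. Each new unit has size at most $S_l/N$, so $P(\hat\theta)\le P(\theta)$.

Fix $x$. For each unit $i$ of $\theta$, let $z_i$ be its noiseless input. Let $\tilde z_i$ be the input that a copy of $i$ would receive in $\hat\theta$ under dropout. By induction over the layers, all these numbers are bounded by $C$. For $i$ in layer $l+1\ge2$,

$$
\tilde z_i=c_i+\frac1N\sum_{m=1}^N\frac{S_lW_{iJ_m}}{\tau_{J_m}}\,\xi_m\,\sigma(\tilde z_{J_m}).
$$

Condition on the draws and the noise in the layers before $l$. The summands are then independent and bounded. So $\tilde z_i$ has conditional mean $c_i+\sum_jW_{ij}\sigma(\tilde z_j)$ and conditional variance at most $C/N$.

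Define

$$
e_l=\max_{i\in\text{layer }l}\Big\{|\mathbb E(\tilde z_i-z_i)|+\mathbb E(\tilde z_i-z_i)^2\Big\}.
$$

For $j$ in layer $l$, Taylor's theorem bounds both $|\mathbb E\sigma(\tilde z_j)-\sigma(z_j)|$ and $\mathbb E(\sigma(\tilde z_j)-\sigma(z_j))^2$ by $Ce_l$. Since $\sum_j|W_{ij}|\le C$, we get $e_{l+1}\le C(e_l+1/N)$.

Without input noise $e_1=0$, so $e_{L+1}\le C/N$ uniformly in $x$. A second-order expansion of $\ell$ shows that the average of $\mathbb E^\star[F_{\hat\theta}]$ over $\hat\theta$ is at most $R(\theta)+C/N$. Some realization of $\hat\theta$ does no worse than this average. This proves the first claim.

With input noise, first replace $W^1$ by $W^1T$, for a matrix $T$ as in the definition of $\varrho$. The new size $\tau'_m$ of covariate $m$ is at most $\sum_k\tau_k|T_{km}|$. Thus the penalty does not increase, and $\tau'_m\le C\max_{k,m}|T_{km}|$.

The inputs to the first hidden layer change by at most $\sum_k\tau_k|X_k-(TX)_k|$, and the outputs by at most $C$ times this amount. By Cauchy–Schwarz, $R$ changes by at most $C\max_k\|X_k-(TX)_k\|_{L^2}$. Now repeat the sampling argument, which starts from

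$$
e_1\le(b-1)\sum_m(\tau_m')^2\le C\max_{k,m}|T_{km}|.
$$

Taking the infimum over $T$ proves the second claim. ∎

The next proposition is the central step. It does not refer to any architecture.

**Proposition 1 (Optimality implies convexity in the noise).** *Let $K,M\ge1$, and set*

$$
\varepsilon_0=\frac1{32KM},\qquad\eta=\frac{\varepsilon_0^2}{288Kb^2M}.
$$

*Let $H$ be finite, let $\tau_j\ge0$ for $j\in H$, and let $G\in C^4(\mathbb R^H)$. Write $\mathbf e_j$ for the coordinate vectors. Suppose that:*

*(a) $|\partial_{j_1}\cdots\partial_{j_k}G|\le K\tau_{j_1}\cdots\tau_{j_k}$ for $k=2,3,4$ on the set*

$$
\mathcal D=\Big\{\xi\ge0:\ \sum_{j\in H}\tau_j\xi_j\le b\sum_{j\in H}\tau_j+1\Big\};
$$

*(b) $\sum_{j\in H}\tau_j^2\le\eta$ and $\mathbb E^\star[G]\le\eta$;*

*(c) there is $\pi\in\mathbb R$ such that $G(\mathbf 1+m\mathbf e_j)\ge(\pi+m\tau_j)^2/(2M)$ for every $j$ and every integer $m\ge0$ with $m\tau_j\le1$;*

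*(d) $\mathbb E^\star[G\mid\xi_j=0]\ge\mathbb E^\star[G]$ for every $j$.*

*Then every $\mathbb Q\in\mathcal U$ satisfies*

$$
G(\mathbf 1)\le\mathbb E_{\mathbb Q}[G]\le\mathbb E^\star[G]-\frac1{32M}\sum_{j\in H}\tau_j^2\,\mathbb E_{\mathbb Q}[\xi_j(b-\xi_j)]. \tag{8}
$$

**Proof.** Fix $j$ and write $\tau=\tau_j$. Let $\gamma(t)=G(\mathbf 1+(t-1)\mathbf e_j)$. Let $g_{\mathbb Q}(t)$ be the expectation of $G$ when $\xi_j=t$ and the other coordinates follow $\mathbb Q$. We will show that

$$
g_{\mathbb Q}''(t)\ge\frac{\tau^2}{16M}\qquad\text{for all }t\in[0,b],\ \mathbb Q\in\mathcal U. \tag{9}
$$

If $\tau=0$ this follows from (a), so assume $\tau>0$. The choice of $\eta$ gives

$$
b\tau\le b\sqrt\eta\le\frac{\varepsilon_0}{4},\qquad Kb\eta\le\frac{\varepsilon_0^2}{288M}. \tag{10}
$$

*Step 1: removing the other noises.* Each $\xi_i$ has mean one and variance at most $b-1$. If $|\partial_i^2\varphi|\le A\tau_i^2$ on $[0,b]^H$, Taylor's theorem and independence show that replacing $\xi_i$ by $1$ changes $\mathbb E[\varphi]$ by at most $Ab\tau_i^2$. Apply this one coordinate at a time to $G$, $\partial_jG$ and $\partial_j^2G$. We obtain $|\mathbb E^\star[G]-G(\mathbf 1)|\le Kb\eta$ and

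$$
|g_{\mathbb Q}^{(k)}(t)-\gamma^{(k)}(t)|\le Kb\eta\,\tau^k,\qquad k=1,2,\quad t\in[0,b]. \tag{11}
$$

In particular $\gamma(1)\le2Kb\eta$. Condition (c) with $m=0$ gives $\pi^2\le4KbM\eta$, so $|\pi|\le\varepsilon_0/2$ by (10).

*Step 2: a point with small slope.* Condition (d) says that $g_{\mathbb Q^\star}(b)\le g_{\mathbb Q^\star}(0)$. So $g'_{\mathbb Q^\star}(t_0)\le0$ for some $t_0\in(0,b)$. By (11), $\gamma'(t_0)\le Kb\eta\tau$.

*Step 3: curvature at that point.* Choose an integer $m$ with $\varepsilon:=m\tau\in[\varepsilon_0,2\varepsilon_0]$. Then $\varepsilon\le1$, and $m\ge4b$ by (10). Condition (c) gives $\gamma(1+m)\ge\varepsilon^2/(8M)$.

Expand $\gamma(1+m)$ and $\gamma(1)$ to second order around $t_0$. All points involved lie in $\mathcal D$. Since $\tau|1+m-t_0|\le5\varepsilon/4$ and $\tau|1-t_0|\le\varepsilon/4$, the two remainders total at most $K\varepsilon^3/3$. Therefore

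$$
\frac{\varepsilon^2}{8M}-2Kb\eta\ \le\ \gamma(1+m)-\gamma(1)\ \le\ Kb\eta\,\varepsilon+\frac{\gamma''(t_0)}2\,m(m+2-2t_0)+\frac{K\varepsilon^3}3.
$$

We have $3Kb\eta\le\varepsilon^2/(96M)$ and $K\varepsilon^3/3\le\varepsilon^2/(48M)$. It follows that

$$
\frac{\gamma''(t_0)}2\,m(m+2-2t_0)\ge\frac{3\varepsilon^2}{32M}.
$$

As $0<m(m+2-2t_0)\le\frac32m^2$, we conclude that $\gamma''(t_0)\ge\tau^2/(8M)$.

*Step 4: curvature on the whole interval.* For $t\in[0,b]$, condition (a) and (11) give

$$
g''_{\mathbb Q}(t)\ge\gamma''(t_0)-Kb\tau^3-Kb\eta\tau^2.
$$

By (10), both $Kb\tau$ and $Kb\eta$ are at most $1/(128M)$. This proves (9).

*Step 5: comparison of distributions.* By (9), for $t\in[0,b]$,

$$
g_{\mathbb Q}(t)\le\Big(1-\frac tb\Big)g_{\mathbb Q}(0)+\frac tb\,g_{\mathbb Q}(b)-\frac{\tau^2}{32M}\,t(b-t).
$$

Integrate against $\mathbb Q_j$. The first two terms become $\delta g_{\mathbb Q}(0)+(1-\delta)g_{\mathbb Q}(b)$. So replacing $\mathbb Q_j$ by dropout noise raises the expectation of $G$ by at least $\tau_j^2\,\mathbb E_{\mathbb Q}[\xi_j(b-\xi_j)]/(32M)$.

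The new product distribution is again in $\mathcal U$. We can therefore replace all coordinates in turn, which gives the upper bound in (8). Replacing them instead by the constant $1$, and using Jensen's inequality, gives the lower bound. ∎

### A.2 Proof of Theorem 1

Take $\mathcal S=\{(R(\theta),P(\theta)):\theta\in\Theta\}$. Suppose $\lambda\ge a$ is $M$-regular, with $M\ge M_0$. Let $\theta$ be a dropout estimator. Comparison with the zero network gives $P(\theta)\le R_0/a$. Define

$$
G(\xi)=F_\theta(\xi)+\lambda\Big(P(\theta)+\sum_{j\in H}\tau_j(\xi_j-1)\Big)-V(\lambda). \tag{12}
$$

Then $\mathbb E_{\mathbb Q}[G]=\mathcal L(\theta,\mathbb Q)-V(\lambda)$ for all $\mathbb Q\in\mathcal U$. We verify the conditions of Proposition 1.

For $\xi\ge0$, let $\theta_\xi$ be obtained from $\theta$ by multiplying the outgoing weights of each $j\in H$ by $\xi_j$. Then

$$
R(\theta_\xi)=F_\theta(\xi),\qquad P(\theta_\xi)=P(\theta)+\sum_{j\in H}\tau_j(\xi_j-1).
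$$

For $\xi\in\mathcal D$ we have $P(\theta_\xi)\le bP(\theta)+1\le B$. Lemma 2 with $A=B$ gives (a), with $K\le C$.

Put $\pi=P(\theta)-p$. Applying (7) to $\theta_\xi$ gives

$$
G(\xi)\ge\frac1{2M}\Big(\pi+\sum_{j\in H}\tau_j(\xi_j-1)\Big)^2\qquad\text{on }\mathcal D.
$$

This contains (c). Taking its expectation under dropout, and using Lemma 3, we get

$$
\frac{b-1}{2M}\sum_{j\in H}\tau_j^2\ \le\ \mathbb E^\star[G]\ \le\ \frac CN. \tag{13}
$$

Since $\eta$ is a constant times $M^{-3}$, condition (b) holds once $N\ge C_1M^4$, for a suitable constant $C_1$.

Finally, let $\theta'$ be $\theta$ with the outgoing weights of $j$ set to zero. Then $\mathbb E^\star[G\mid\xi_j=0]=\mathcal L(\theta',\mathbb Q^\star)-V(\lambda)$. So (d) follows from the optimality of $\theta$.

Proposition 1 now gives (5) with $\mu=1/(32M)$, and hence (4). Part (i) follows from Lemma 1 by letting $a$ run through $1,\frac12,\frac13,\dots$. For part (ii), take $M=(N/C_1)^{1/4}$ in Lemma 1. This is at least $M_0$ when $N\ge C_1M_0^4$. ∎

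The proof of (5) used only three properties of $\theta$: the bound $P(\theta)\le R_0/a$, the bound $\mathcal L(\theta,\mathbb Q^\star)-V(\lambda)\le1/(CM^4)$, and condition (d). Together with Lemma 3, this justifies the statement about approximate minimizers in Section 6.

### A.3 Proof of Theorem 2

Take $\mathcal S=\{(R(\theta),P_\kappa(\theta)):\theta\in\Theta,\ \kappa>0\}$, with value function $V$. By Lemma 1 it suffices to treat an $M$-regular $\lambda\geq a$ with $M\ge M_0$.

Let $\theta$ be a dropout estimator for $P_\kappa$. Then $P_\kappa(\theta)\le R_0/a$. Each parameter involves at most two hidden units, so $\sum_{j\in H}\tau_j\le2R_0/a$. Define $G$ by (12), with $P_\kappa$ in place of $P$. Again $\mathbb E_{\mathbb Q}[G]=\mathcal L(\theta,\mathbb Q)-V(\lambda)$, and we verify the conditions of Proposition 1.

*Conditions (c) and (d).* Add $m$ copies of unit $j$, each with the same bias and the same incoming and outgoing weights. The resulting network lies in $\Theta$. Its noiseless loss is $F_\theta(\mathbf 1+m\mathbf e_j)$, and its penalty is $P_\kappa(\theta)+m\tau_j$. If $m\tau_j\le1$, this penalty is at most $B$. So (7) gives (c), with $\pi=P_\kappa(\theta)-p$.

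Setting all parameters of unit $j$ to zero has the same effect on the output as setting $\xi_j=0$, and lowers the penalty by $\tau_j$. By optimality,

$$
\lambda\tau_j\le\mathbb E^\star[F_\theta\mid\xi_j=0]-\mathbb E^\star[F_\theta]. \tag{14}
$$

This is (d).

*Bounds on individual units.* Put $\omega_j=\sqrt{\kappa\tau_j}$, and consider $\xi\in[0,b]^H$. The bound on $P_\kappa(\theta)$ gives

$$
\|W^1\|_F+\sum_{l\le L}\|c^l\|_2\le C\sqrt\kappa,\qquad\|W^l\|_F\le C\ \ (2\le l\le L),\qquad\|W^{L+1}\|_F\le C/\sqrt\kappa.
$$

Assumption 3 gives $|\sigma(z)|\le C|z|$. By induction, the vector of activations in each hidden layer has Euclidean norm at most $C\sqrt\kappa$.

The bias of a hidden unit $j$ is at most $\sqrt2\,\omega_j$ in absolute value. Its incoming weights have norm at most $\sqrt2\,\omega_j$ in the first layer, and at most $\sqrt{2\tau_j}$ in later layers. Hence $|z_j|\le C\omega_j$. Since $\sigma$ is bounded,

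$$
|h_j|\le C\min\{1,\omega_j\}. \tag{15}
$$

Let $D_j\in\mathbb R^q$ be the derivative of the output with respect to the transmitted value $\xi_jh_j$. We claim that

$$
\|D_j\|_2\le C\sqrt{\tau_j/\kappa}=C\omega_j/\kappa. \tag{16}
$$

In layer $L$, $D_j$ is the vector of outgoing weights of $j$, and (16) follows from the definition of $\tau_j$. In an earlier layer that vector has norm at most $\sqrt{2\tau_j}$. To obtain $D_j$ we multiply it by bounded diagonal matrices, by middle weight matrices, and finally by $W^{L+1}$. This proves (16).

Since $\partial_j\Omega_\theta=h_jD_j$, the bounds (15) and (16) give $|\partial_jF_\theta|\le C\omega_j/\kappa$ on the cube. Then (14) gives $\omega_j^2\le C\omega_j$. Therefore

$$
\omega_j\le C,\qquad\tau_j\le C/\kappa,\qquad\sum_{j\in H}\tau_j^2\le C/\kappa. \tag{17}
$$

For a weight joining two hidden units, $\partial\Omega_\theta/\partial W_{ij}=\xi_i\sigma'(z_i)\,\xi_jh_j\,D_i$. The first-order condition for $W_{ij}$, together with (15) and (16), yields

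$$
|W_{ij}|\le C\omega_i\omega_j/\kappa. \tag{18}
$$

*Condition (a).* Units with $\omega_j=0$ are disconnected, so $F_\theta$ does not depend on their multipliers. Remove them. Put $\omega_j=1$ for covariates and outputs, and $\tau_j=1$ for covariates. Define

$$
\sigma_j(u)=\frac{\sigma(\omega_ju)}{\omega_j},\qquad\hat W_{ij}=\frac{W_{ij}\,\omega_j}{\omega_i},\qquad\hat c_i=\frac{c_i}{\omega_i}.
$$

In this rescaled network unit $i$ receives $z_i/\omega_i$, so the output is unchanged for every $\xi$.

By (17) and $|\sigma(z)|\le C|z|$, the $\sigma_j$ and their first four derivatives are uniformly bounded on compact intervals. We have $|\hat c_i|\le C$. We also have $|\hat W_{ij}|\le C\tau_j$. This follows from (18) for weights between hidden units, and from the definition of the sizes for input and output weights. On $\mathcal D$, the sum of $\tau_j\xi_j$ over all non-output units is at most $d+2bR_0/a+1$. Lemma 2 therefore gives (a), with $K$ independent of $\kappa$ and $N$.

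*Condition (b).* The number $\eta$ is now fixed independently of $\kappa$ and $N$. By (17), $\sum_{j\in H}\tau_j^2\le\eta$ for large $\kappa$. It remains to bound $\mathbb E^\star[G]$.

Choose $\kappa_0$, and a network $\theta_0$ with widths at most $n_0$, such that

$$
R(\theta_0)+\lambda P_{\kappa_0}(\theta_0)\le V(\lambda)+\eta/2.
$$

For $\kappa\ge\kappa_0$, let $k=\lceil\kappa/\kappa_0\rceil$. Form $\theta_0^{(k)}$ by replacing every hidden unit with $k$ copies and dividing all weights that leave hidden units by $k$. By (6), $P_{k\kappa_0}(\theta_0^{(k)})=P_{\kappa_0}(\theta_0)$. Hence

$$
P_\kappa(\theta_0^{(k)})\le\frac{k\kappa_0}{\kappa}\,P_{\kappa_0}(\theta_0).
$$

Under dropout, $\theta_0^{(k)}$ computes $\Omega_{\theta_0}(x;\bar\xi)$, where $\bar\xi_j$ is the average of $k$ independent dropout variables. By the law of large numbers and continuity of $F_{\theta_0}$ on the cube, its expected loss tends to $R(\theta_0)$.

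So for large $\kappa$ its dropout objective is at most $V(\lambda)+\eta$. It belongs to $\Theta_N$ when $N\ge2n_0\kappa/\kappa_0$. Optimality of $\theta$ then gives $\mathbb E^\star[G]\le\eta$, and Proposition 1 completes the proof. ∎

### A.4 Proof of Theorem 3

*Part (i).* The penalty (2) is also linear in the scale of each covariate's outgoing weights. So the argument of A.2 applies to the enlarged set $H$. By the second claim of Lemma 3, the right side of (13) becomes $C(\varrho+1/N)$. The equilibrium therefore holds at every $M$-regular $\lambda$ with $M\geq M_0$ and $C_1M^4(\varrho+1/N)\le1$. Take the largest such $M$ and apply Lemma 1.

*Part (ii).* Write $v=\operatorname{Var}_{\mathbb P}(Y)$, and let $v_n$ be the sample variance of the responses. Put $\Delta=(1-\delta^d)s^2$.

We first bound the dropout value from above. Almost surely, the sample values of each covariate are distinct and nonzero. Any nonzero vector $x_i\odot\xi$ with $\xi\in\{0,b\}^d$ then identifies the index $i$, where $\odot$ is the entrywise product. Define $f$ to equal $y_i$ at these vectors and the sample mean at the origin. Under input dropout, $f$ has loss $\delta^dv_n$.

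Networks of depth $L$ approximate $f$ arbitrarily well on this finite set. Indeed, $\sigma$ is strictly monotone on some interval, so the first $L-1$ hidden layers can be chosen injective on the set. For the last layer, we use the theorem of Leshno et al. (1993): one-hidden-layer networks with a continuous nonpolynomial activation are uniformly dense in the continuous functions on any compact set.

Duplicating hidden units as in A.3 leaves the penalty (2) unchanged and makes the effect of hidden dropout arbitrarily small. Also $v_n\to v$ almost surely. So for every large $n$ there are $\lambda_0>0$ and $N_0$ such that

$$
\min_{\theta\in\Theta_N}\mathcal L(\theta,\mathbb Q^\star)\le\delta^dv+\Delta/4\qquad(\lambda\le\lambda_0,\ N\ge N_0). \tag{19}
$$

We next give nature a better action. Choose $\delta'\in(0,\delta)$ so close to $\delta$ that

$$
(\delta')^dv+\big(1-(\delta')^d\big)s^2>\delta^dv+3\Delta/4. \tag{20}
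$$

Under $\mathbb Q$, let the hidden multipliers equal $1$. Let each input multiplier be $0$ with probability $\delta'$, and otherwise uniform on a subinterval of $(0,b)$ centered at $1/(1-\delta')$. Then $\mathbb Q\in\mathcal U$.

Let $\nu$ be the $d$-fold product of the measure on $\mathbb R$ equal to Lebesgue measure plus a unit mass at zero. If $x$ has nonzero coordinates, $x\odot\xi$ has a density $k_x$ with respect to $\nu$. The empirical loss under $\mathbb Q$ of a bounded measurable predictor $f$ is

$$
\frac1n\sum_iy_i^2+\int\Big(f^2\,\frac1n\sum_ik_{x_i}-2f\,\frac1n\sum_iy_ik_{x_i}\Big)\,d\nu.
$$

Let $\bar y$ bound $|Y|$. Truncating a predictor to $[-\bar y,\bar y]$ does not increase its loss, so it suffices to consider $|f|\le\bar y$.

By the strong law of large numbers for integrable random elements of a separable Banach space, both averages inside the integral converge almost surely in $L^1(\nu)$ to their expectations. The empirical loss therefore converges, uniformly over these $f$, to $\mathbb E_{\mathbb P\otimes\mathbb Q}[(Y-f(X\odot\xi))^2]$.

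Given that all input multipliers vanish, this population loss is at least $v$. Given any other value of $\xi$, it is at least $s^2$. It is thus at least the left side of (20). Consequently, for all large $n$,

$$
\mathcal L(\theta,\mathbb Q)\ge\delta^dv+3\Delta/4\qquad\text{for every }\theta\in\Theta\text{ and }\lambda>0.
$$

Comparing with (19) proves the claim. ∎
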